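# A Short Convergence Proof for Structured Overcomplete Sparsifying Transform Learning, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Wen, Ravishankar and Bresler (2015) proposed the OCTOBOS algorithm for learning a union of sparsifying transforms. Their main theorem states that its iterates are bounded, and that all accumulation points are fixed points and partial global minimizers with a common objective value. It also states a local optimality inequality for joint perturbations of the transforms and sparse codes. We show that this last clause is false as printed, because the admissible radius for the transforms cannot be chosen independently of the perturbation of the codes. Two signals in the plane give a counterexample for every regularization weight. We prove the whole theorem with this one dependence corrected and the radius made explicit. The proof takes limits in the two inequalities that define alternating minimization, and then expands one square. We also characterize when the printed clause holds, and give a short proof of the accompanying stationarity theorem.

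**Keywords** Sparsifying transform learning · Alternating minimization · Convergence guarantees · Partial minimizers · Saddle points

## 1 Introduction

Many methods for learning sparse models alternate between fitting the model and coding the data. Their objectives are non-convex, and either step may have several solutions. In this work, we revisit the convergence theory of one such method, the OCTOBOS algorithm of Wen et al. (2015). We refer to that paper as WRB.

### 1.1 Transform Models and Their Learning

A square matrix $B$ is a sparsifying transform for a signal $y$ if $By$ is close to a sparse vector. Ravishankar and Bresler (2013) learned such a matrix from data, using a log-determinant penalty to exclude degenerate solutions. They later analyzed an algorithm with exact updates (Ravishankar and Bresler 2015). WRB learn $K$ transforms at once and assign each signal to one of them.

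The main convergence result of WRB is their Theorem 1. Its proof runs through eight lemmas and imports three more from Ravishankar and Bresler (2015). The imported lemmas concern limits of thresholded vectors, limits of singular value decompositions (SVDs), and local perturbations of the single-transform objective.

### 1.2 Our Contributions

#### 1.2.1 Scope of the Result

Theorem 1 of WRB cannot be proved exactly as printed, since one of its quantifiers is wrong. It asserts that the objective does not decrease under any perturbation $(dW,\Delta X)$ with $\Delta X$ in a specified region and $\|dW_k\|_F\le\epsilon_k$, where $\epsilon_k>0$ does not depend on $\Delta X$. We disprove this. We then prove the same inequality on the same region, with an explicit $\epsilon_k$ that depends on $\Delta X$. This is a real weakening, because it no longer implies joint local minimality. Every other assertion of the theorem is proved at full strength, with no added hypothesis.

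#### 1.2.2 Highlights

(i) The proof of the corrected theorem (Sect. 4.2.1) uses none of the lemmas of WRB. It takes no limits of thresholding operations or SVDs, and needs no perturbation analysis of the determinant.

(ii) The algorithm can remain at a saddle point, already for a $2\times2$ data matrix. The example also shows that our radius has the best possible order.

(iii) We give a necessary and sufficient condition for the printed clause, and a sufficient condition that can be checked by computing eigenvalues.

(iv) The stationarity theorem of WRB holds unchanged and has a short proof.

#### 1.2.3 Related Work

Passing to the limit in the optimality inequalities of a two-block method is a classical idea; see Wendell and Hurter (1976), Grippo and Sciandrone (2000), and Gorski et al. (2007). We observe that it applies directly here, despite the discrete labels and the sparsity constraint, and we give the argument in full.

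The closed-form transform update, the two perturbation regions, and the support argument relating them are due to Ravishankar and Bresler (2015). So is the idea of expanding the objective about a stationary transform, which we use only for Proposition 2.

Wen et al. (2017) analyze a flipping and rotation invariant model by referring back to the proofs of WRB and of Ravishankar and Bresler (2015). Ravishankar et al. (2020) treat a different question, the local recovery of a unitary generating transform. We are not aware of an earlier counterexample to the local optimality clause.

#### 1.2.4 Organization

Sections 2 and 3 recall the learning problem and the algorithm. Section 4 states the results and then proves them, and Sect. 5 concludes. The Appendix verifies the transform update formula.

## 2 OCTOBOS Model and Learning Formulation

Fix data $Y\in\mathbb R^{n\times N}$, a sparsity level $1\le s\le n$, a number of clusters $K\ge1$, and a weight $\lambda_0>0$. The unknowns are the $n\times n$ transforms $W=(W_1,\dots,W_K)$, the codes $X\in\mathbb R^{n\times N}$, and the labels $\Gamma\in\{1,\dots,K\}^N$. Let $C_k=\{i:\Gamma_i=k\}$. A subscript $i$ on $X$ or $Y$ selects a column, and a subscript $C_k$ selects the columns in cluster $k$. We write $\langle A,B\rangle=\operatorname{tr}(AB^T)$, and $\|A\|_2$ for the spectral norm.

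For a matrix $B$ with singular values $\sigma_j$, the regularizer is
$$Q(B)=\|B\|_F^2-\log|\det B|=\sum_{j=1}^n(\sigma_j^2-\log\sigma_j).$$
It equals $+\infty$ when $B$ is singular, and it is smallest when every $\sigma_j=1/\sqrt2$. Summing $\log\sigma_j\le(\sigma_j^2-1)/2$ gives
$$\log|\det B|\le\tfrac12\left(\|B\|_F^2-n\right),\qquad\text{and hence}\qquad Q(B)\ge\tfrac12\|B\|_F^2. \tag{1}$$

Call a code matrix *feasible* if each column has at most $s$ non-zeros. Let $\phi$ be $0$ on feasible matrices and $+\infty$ elsewhere. With $\lambda_k=\lambda_0\|Y_{C_k}\|_F^2$ and the convention $0\cdot\infty=0$, the objective is
$$g(W,X,\Gamma)=\sum_{k=1}^K g_k(W_k,X_{C_k}),\qquad g_k(B,V)=\|BY_{C_k}-V\|_F^2+\lambda_kQ(B)+\phi(V). \tag{2}$$

All terms in (2) are non-negative. The triples with feasible $X$ form a closed set. On that set $g$ is continuous as a map into $[0,+\infty]$, because $Q$ is, and $\Gamma$ ranges over a finite set.

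## 3 Transform Learning Algorithm and Properties

Algorithm A1 of WRB starts from any $(W^0,X^0,\Gamma^0)$ and repeats two steps. As in WRB, all computations are assumed exact.

### 3.1 Transform Update Step

For each $k$ with $\lambda_k>0$, let $L=(Y_{C_k}Y_{C_k}^T+\lambda_kI)^{1/2}$ and take a full SVD $L^{-1}Y_{C_k}X_{C_k}^T=U\Sigma R^T$. The new transform is
$$W_k=\tfrac12R\left(\Sigma+(\Sigma^2+2\lambda_kI)^{1/2}\right)U^TL^{-1}. \tag{3}$$
If $\lambda_k=0$, then $W_k$ is left unchanged, as in the proof of Lemma 3 of WRB. This step minimizes $g$ globally over $W$ (see the Appendix).

### 3.2 Sparse Coding and Clustering

Let $H_s(b)$ keep $s$ entries of $b$ of largest magnitude and set the others to zero. Signal $Y_i$ receives a label $k$ that minimizes
$$\|W_kY_i-H_s(W_kY_i)\|_2^2+\lambda_0\|Y_i\|_2^2\,Q(W_k),$$
and the code $H_s(W_kY_i)$. This step minimizes $g$ globally over $(X,\Gamma)$, since $g$ is a sum of independent terms, one per signal.

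We adopt the tie rule from the proof of Lemma 8 of WRB. At an iterate with finite objective, $W$ is retained if it is already optimal. In that case, $(X,\Gamma)$ is also retained if it is already optimal.

### 3.3 Two Inequalities

Write $g^t=g(W^t,X^t,\Gamma^t)$. The optimality of the two steps says that, for all $\tilde W,\tilde X,\tilde\Gamma$,
$$g(\tilde W,X^t,\Gamma^t)\ \ge\ g(W^{t+1},X^t,\Gamma^t)\ \ge\ g^{t+1}\qquad(t\ge0), \tag{4}$$
$$g(W^t,\tilde X,\tilde\Gamma)\ \ge\ g^t\qquad(t\ge1). \tag{5}$$
Moreover, $g^1\le g(W^1,0,\Gamma^0)<\infty$, because $W_k^1$ is non-singular whenever cluster $k$ of $\Gamma^0$ has $\lambda_k>0$.

## 4 Convergence Analysis

### 4.1 Main Results

Let $\beta_s(b)$ be the $s$th largest magnitude in a vector $b$, and let $\|\Delta\|_\infty=\max_{j,i}|\Delta_{ji}|$. Given $(W,X,\Gamma)$, the perturbation regions of WRB are
$$\mathrm{R1}_k=\left\{\Delta:\ \langle W_kY_{C_k}-X_{C_k},\Delta\rangle\le0\right\},$$
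$$\mathrm{R2}_k=\left\{\Delta:\ \|\Delta\|_\infty<\beta_s(W_kY_i)\ \text{ for all } i\in C_k \text{ with } \|W_kY_i\|_0>s\right\}.$$

**Theorem 1** *For any data and any initialization, Algorithm A1 has the following properties.*

*(a) The sequence $\{g^t\}$ is non-increasing and has a finite limit $g^*$.*

*(b) The iterate sequence is bounded.*

*(c) Each accumulation point $(W,X,\Gamma)$ has objective value $g^*$, is a fixed point of the algorithm, and satisfies*
$$(X,\Gamma)\in\arg\min_{\tilde X,\tilde\Gamma}\,g(W,\tilde X,\tilde\Gamma), \tag{6}$$
$$W\in\arg\min_{\tilde W}\,g(\tilde W,X,\Gamma). \tag{7}$$

*(d) Each accumulation point satisfies*
$$g(W+dW,X+\Delta X,\Gamma)\ge g(W,X,\Gamma) \tag{8}$$
*whenever, for every $k$, we have $\Delta X_{C_k}\in\mathrm{R1}_k\cup\mathrm{R2}_k$ and $\|dW_k\|_F\le\epsilon_k$. Here*
$$\epsilon_k=\frac{\|\Delta X_{C_k}\|_F}{2\|Y_{C_k}\|_2} \tag{9}$$
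*if both norms are non-zero, and $\epsilon_k=\infty$ otherwise. In a cluster with $\|W_kY_i\|_0\le s$ for all $i\in C_k$, both $\Delta X_{C_k}$ and $dW_k$ may be arbitrary.*

A bounded sequence approaches its set of accumulation points, so we obtain global convergence in the following sense.

**Corollary 1** *From any initialization, the iterates converge to the set of fixed points that have objective value $g^*$ and satisfy (6), (7) and part (d).*

The statement in WRB differs from Theorem 1 in claiming a radius $\epsilon_k$ independent of $\Delta X$. Our next result shows that such a radius need not exist.

**Proposition 1** *Let $n=N=2$ and $s=1$. For every $\lambda_0>0$ and $K\ge1$, there are data and an initialization with the following property. At every accumulation point of Algorithm A1, inequality (8) fails for some arbitrarily small $(dW,\Delta X)$ with $\Delta X_{C_k}\in\mathrm{R1}_k\cap\mathrm{R2}_k$ for all $k$.*

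The error enters WRB through their imported Lemma 12, which the case $K=1$ contradicts. That case also contradicts the local minimality assertion in Theorem 1 of Ravishankar and Bresler (2015), with their parameter $\xi=1$.

We now describe when the printed clause is valid. Say that cluster $k$ has a *uniform radius* if there is an $\epsilon>0$ such that
$$g_k(W_k+D,X_{C_k}+\Delta)\ge g_k(W_k,X_{C_k}) \tag{10}$$
for all $\|D\|_F\le\epsilon$ and all $\Delta\in\mathrm{R1}_k\cup\mathrm{R2}_k$. The printed clause says that every cluster has one. Clusters with $\lambda_k=0$ do, by the last sentence of Theorem 1.

**Proposition 2** *Let $(W,X,\Gamma)$ be an accumulation point, and let $\lambda_k>0$.*

*(a) Cluster $k$ has a uniform radius if and only if $(W_k,X_{C_k})$ is a local minimizer of $g_k$.*

*(b) Let $N_j=\{i\in C_k:\|X_i\|_0=s,\ X_{ji}=0\}$. Cluster $k$ has a uniform radius if*
$$M_j:=W_k\Big(\lambda_kI+\sum_{i\in N_j}Y_iY_i^T\Big)W_k^T\ \succeq\ \frac{\lambda_k}{2}I\qquad\text{for } j=1,\dots,n.$$

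*(c) Without either condition, (10) holds for all $\Delta\in\mathrm{R1}_k\cup\mathrm{R2}_k$ and all $D=AW_k$ such that the eigenvalues of $I+A$ are real and positive. This includes every symmetric $A$ with $\|A\|_2<1$.*

Finally, let $f(\tilde W)=\min_{\tilde X,\tilde\Gamma}g(\tilde W,\tilde X,\tilde\Gamma)$. Theorem 2 of WRB is unaffected by the correction.

**Theorem 2** *Let $(W,X,\Gamma)$ be an accumulation point at which the minimizer in (6) is unique. Then $f$ is differentiable at $W$ and $\nabla f(W)=0$.*

### 4.2 Proofs

We prove the results in the order stated. When a point $(W,X,\Gamma)$ and a cluster $k$ are fixed, we abbreviate
$$B=W_k,\qquad Z=Y_{C_k},\qquad V=X_{C_k},\qquad E=BZ-V.$$

#### 4.2.1 Proof of Theorem 1

*(a)* Taking $\tilde W=W^t$ in (4) gives $g^t\ge g^{t+1}\ge0$, and $g^1$ is finite.

*(b)* If $Y=0$, the transforms never change. Otherwise, let $\mu=\lambda_0\min\{\|Y_i\|_2^2:Y_i\ne0\}$. If $t\ge1$ and $W_k^{t+1}\ne W_k^t$, then cluster $k$ of $\Gamma^t$ has $\lambda_k\ge\mu$. By (1) and (4),
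$$\tfrac{\mu}{2}\|W_k^{t+1}\|_F^2\le g(W^{t+1},X^t,\Gamma^t)\le g^1 .$$
Each transform therefore either stays where it is or moves into a fixed ball. The codes are then bounded because $\|X_i^t-W^t_{\Gamma_i^t}Y_i\|_2^2\le g^1$, and the labels lie in a finite set.

*(c)* Let a subsequence converge to $(W,X,\Gamma)$. Then $X$ is feasible, and continuity gives $g(W,X,\Gamma)=g^*$. Fix $\tilde W$, $\tilde\Gamma$ and a feasible $\tilde X$. Taking limits along the subsequence in the outer terms of (4), and in (5), gives
$$g(\tilde W,X,\Gamma)\ge g^*,\qquad g(W,\tilde X,\tilde\Gamma)\ge g^*.$$
Infeasible $\tilde X$ have infinite cost, so (6) and (7) follow. By the tie rule, neither step moves such a point.

*(d)* It suffices to prove (10) for each $k$, with $D=dW_k$ and $\Delta=\Delta X_{C_k}$. We may assume that $V+\Delta$ is feasible, since otherwise the left side is infinite.

We first note that
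$$\langle E,\Delta\rangle\le0. \tag{11}$$
On $\mathrm{R1}_k$ this is the definition. Suppose that $\Delta\in\mathrm{R2}_k$, and consider a column with $E_i\neq0$. By (6), $X_i$ is a best $s$-sparse approximation of $BY_i$. Hence $\|BY_i\|_0>s$, the vector $X_i$ has $s$ non-zeros of magnitude at least $\beta_s(BY_i)$, and $E_i$ vanishes at their positions. Adding $\Delta_i$ cancels none of these non-zeros, so feasibility forces $\Delta_i$ to vanish at all other positions. Thus $E_i^T\Delta_i=0$, which proves (11).

Now expand the square, and use (7) and (11):
$$\begin{aligned}
g_k(B+D,V+\Delta)&=g_k(B+D,V)-2\langle E+DZ,\Delta\rangle+\|\Delta\|_F^2\\
&\ge g_k(B,V)+\|\Delta\|_F\big(\|\Delta\|_F-2\|Z\|_2\|D\|_F\big).
\end{aligned} \tag{12}$$
The last term is non-negative when $\|D\|_F\le\epsilon_k$.

Finally, suppose that $\|BY_i\|_0\le s$ for all $i\in C_k$. Then $E=0$ by (6). If $\lambda_k>0$, the first-order condition for (7) reduces to $2B-B^{-T}=0$. All singular values of $B$ then equal $1/\sqrt2$, so $B$ minimizes $Q$. Whether or not $\lambda_k>0$, every term of $g_k(B,V)$ is at its global minimum, and (10) holds for all $D$ and $\Delta$. $\square$

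#### 4.2.2 Proof of Proposition 1

We construct a fixed point at which the discarded row of the transform points along the principal direction of the data. A rotation then reduces the error without changing $Q$.

First let $K=1$. Choose $a>1$ with $\lambda_0(a^4-1)<a^2$, which holds for all $a$ close enough to $1$. Put
$$\lambda=2\lambda_0(1+a^2),\qquad u=\frac1{\sqrt2},\qquad v=\sqrt{\frac{\lambda}{2\lambda+4a^2}},$$
$$Y=\begin{pmatrix}1&1\\a&-a\end{pmatrix},\qquad B_\pm=\begin{pmatrix}u&0\\0&\pm v\end{pmatrix},\qquad X=\begin{pmatrix}u&u\\0&0\end{pmatrix}.$$
Then $\lambda=\lambda_0\|Y\|_F^2$, as required. The condition on $a$ reads $\lambda(a^2-1)<2a^2$, which is equivalent to $av<u$.

*Sparse coding.* Each column of $B_\pm Y$ has first entry $u$ and second entry of magnitude $av<u$. Hence $X$ is the unique optimal code for both $B_+$ and $B_-$.

*Transform update.* Let $B$ be non-singular with columns $b_1,b_2$, and let $e_1=(1,0)^T$. The columns of $BY-X$ are $(b_1-ue_1)\pm ab_2$. The parallelogram law and $|\det B|\le\|b_1\|_2\|b_2\|_2$ give
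$$g_1(B,X)\ge 2\|b_1-ue_1\|_2^2+\lambda\big(\|b_1\|_2^2-\log\|b_1\|_2\big)+\big((\lambda+2a^2)\|b_2\|_2^2-\lambda\log\|b_2\|_2\big),$$
with equality exactly when $b_1\perp b_2$. The three terms are minimized exactly when $b_1=ue_1$, $\|b_1\|_2=u$ and $\|b_2\|_2=v$, respectively. The minimizers of $g_1(\cdot,X)$ are therefore $B_+$ and $B_-$.

Start the algorithm at $(B_+,X)$. However ties are resolved, every iterate, and hence every accumulation point, is $(B_+,X)$ or $(B_-,X)$.

*Descent.* Let $B$ be either of $B_\pm$, and set
$$B_\theta=B\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad X_\theta=u\begin{pmatrix}\cos\theta-a\sin\theta&\cos\theta+a\sin\theta\\0&0\end{pmatrix}.$$
Then $X_\theta$ is feasible and $Q(B_\theta)=Q(B)$. The first row of $B_\theta Y-X_\theta$ is zero, and its second row is $\pm v(\sin\theta+a\cos\theta,\ \sin\theta-a\cos\theta)$. Consequently,
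$$g_1(B_\theta,X_\theta)-g_1(B,X)=-2v^2(a^2-1)\sin^2\theta<0\qquad(0<\theta<\pi). \tag{13}$$

Both $dW=B_\theta-B$ and $\Delta X=X_\theta-X$ tend to zero with $\theta$. The matrix $\Delta X$ is supported on the first row and $BY-X$ on the second, so $\Delta X\in\mathrm{R1}_1$. For small $\theta$ we also have $\|\Delta X\|_\infty<u$, so $\Delta X\in\mathrm{R2}_1$.

For $K>1$, place both signals in cluster 1 and initialize the other transforms at $cI$. Since $Q(cI)\to\infty$ as $c\to\infty$, for large $c$ these transforms are never selected or updated. The argument above then applies unchanged. $\square$

For example, $\lambda_0=1/10$ and $a=2$ give $B_+=\operatorname{diag}(1/\sqrt2,1/\sqrt{18})$, and the difference in (13) is $-\tfrac13\sin^2\theta$.

In the construction, $\|dW\|_F/\|\Delta X\|_F\to\sqrt{u^2+v^2}/a$ as $\theta\to0$. Any valid radius is therefore $O(\|\Delta X\|_F)$ along this curve, so the order of (9) cannot be improved in general.

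#### 4.2.3 Proof of Proposition 2

Choose $r>0$ smaller than every non-zero magnitude in $V$. Every $\Delta$ with $\|\Delta\|_F<r$ lies in $\mathrm{R2}_k$.

*(a)* By the preceding sentence, a uniform radius implies local minimality. Conversely, suppose that (10) holds whenever $\|D\|_F,\|\Delta\|_F\le\rho$. Then $\epsilon=\min\{\rho,\ \rho/(2\|Z\|_2)\}$ is a uniform radius, because (12) covers the case $\|\Delta\|_F>\rho$.

For (b) and (c), write $D=AB$. We may assume that $I+A$ is non-singular and $V+\Delta$ is feasible, since otherwise the left side of (10) is infinite. The first-order condition for (7) is $2EZ^T+2\lambda_kB=\lambda_kB^{-T}$. Using it to collect the terms linear in $D$, we obtain
$$\begin{aligned}
g_k(B+D,V+\Delta)-g_k(B,V)={}&\|DZ-\Delta\|_F^2-2\langle E,\Delta\rangle+\lambda_k\|D\|_F^2\\
&+\lambda_k\big(\operatorname{tr}A-\log|\det(I+A)|\big).
\end{aligned} \tag{14}$$

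*(b)* Let $\|\Delta\|_F<r$. Feasibility forces $\Delta_{ji}=0$ for $i\in N_j$. Applying (1) to $I+A$ gives $\operatorname{tr}A-\log|\det(I+A)|\ge-\tfrac12\|A\|_F^2$. Let $a_j^T$ be the $j$th row of $A$. By (11), the right side of (14) is at least
$$\sum_{j=1}^n\Big(\sum_{i\in N_j}(a_j^TBY_i)^2+\lambda_k\|B^Ta_j\|_2^2-\frac{\lambda_k}2\|a_j\|_2^2\Big)=\sum_{j=1}^na_j^T\Big(M_j-\frac{\lambda_k}2I\Big)a_j\ge0 .$$
Thus $(B,V)$ is a local minimizer, and (a) applies.

*(c)* Let $\nu_j>0$ be the eigenvalues of $I+A$. The last term of (14) equals $\lambda_k\sum_j(\nu_j-1-\log\nu_j)\ge0$. The other terms are non-negative by (11). $\square$

In the counterexample, $I+A=B_\theta B^{-1}$ has eigenvalues $\cos\theta\pm\mathrm i\sin\theta$. The last term of (14) is then $2\lambda(\cos\theta-1)$, which is negative for arbitrarily small $\theta\ne0$.

#### 4.2.4 Proof of Theorem 2

A *pattern* $\pi$ consists of labels $\tilde\Gamma$ and sets $S_1,\dots,S_N\subseteq\{1,\dots,n\}$ of size $s$. Minimizing $g(\tilde W,\cdot,\tilde\Gamma)$ over codes whose $i$th column is supported in $S_i$ gives
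$$f_\pi(\tilde W)=\sum_{i=1}^N\Big(\sum_{j\notin S_i}(\tilde W_{\tilde\Gamma_i}Y_i)_j^2+\lambda_0\|Y_i\|_2^2\,Q(\tilde W_{\tilde\Gamma_i})\Big).$$
Each $f_\pi$ is continuous into $[0,+\infty]$ and smooth on the open set where it is finite. Also, $f=\min_\pi f_\pi$ over finitely many patterns. Near $W$, this minimum is therefore attained only by *active* patterns, meaning those with $f_\pi(W)=f(W)$.

An active pattern yields a minimizer in (6), which by uniqueness is $(X,\Gamma)$. Thus $\tilde\Gamma=\Gamma$, and each $X_i$ is supported in $S_i$. It follows that $f_\pi\le g(\cdot,X,\Gamma)$, with equality at $W$. These two functions then have the same gradient at $W$, and it is zero by (7). Hence $f_\pi(W+dW)=f(W)+o(\|dW\|_F)$ for every active pattern, and the same holds for their minimum $f$. $\square$

## 5 Conclusions

The convergence of OCTOBOS learning to a set of equally good partial minimizers follows from exact alternation, continuity, and the bound $Q(B)\ge\|B\|_F^2/2$. Expanding one square adds a joint perturbation inequality with an explicit radius. That radius must in general shrink with the perturbation of the codes, because accumulation points can be saddle points.

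Our counterexample uses a special initialization. We have not determined whether almost every initialization leads to a local minimizer. Li et al. (2019) show that alternating minimization avoids strict saddles in a smooth, strongly biconvex setting, but the present objective does not meet their assumptions.

## Appendix: The Transform Update

The following result is due to Ravishankar and Bresler (2015, Proposition 1). We include a proof for completeness.

**Lemma 1** *Let $Z=Y_{C_k}$, $V=X_{C_k}$ and $\lambda=\lambda_k>0$. The matrix (3) is non-singular and minimizes $\|BZ-V\|_F^2+\lambda Q(B)$ over $B\in\mathbb R^{n\times n}$.*

*Proof* Substitute $M=R^TBLU$. Up to an additive constant, the function becomes
$$\|M\|_F^2-2\operatorname{tr}(M\Sigma)-\lambda\log|\det M|.$$
Let $m_j$ be the Euclidean norm of the $j$th row of $M$. We have $M_{jj}\le m_j$, and Hadamard's inequality gives $|\det M|\le\prod_jm_j$. The function is therefore at least
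$$\sum_j\left(m_j^2-2\Sigma_{jj}m_j-\lambda\log m_j\right),$$
with equality for $M=\operatorname{diag}(m_j)$. Each summand is strictly convex and is minimized at $m_j=\tfrac12\big(\Sigma_{jj}+(\Sigma_{jj}^2+2\lambda)^{1/2}\big)>0$. Substituting back gives (3). $\square$
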